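\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,foot=1cm,bottom=4cm]{geometry}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\qf}[1]{\langle #1\rangle}
\newcommand{\rsos}{\operatorname{rsos}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}

\begin{document}

\title{The Rational Sum of Squares Rank of Biquadratic Forms and The Mordell Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $RSR(m,n)$ be the least $N$ such that every positive semi-definite $m\times n$ biquadratic form is a sum of $N$ squares of rational functions. We prove that $RSR(m,n)\le 2m+6n-3$, and that $RSR(m,n)\ge 2m$ when $n\ge 6$ and $m\le n^3/20$. In this range, the maximum over positive definite forms is exactly $2m$ whenever $m$ is divisible by a power of two that is at least $4n$. In particular, the Zarankiewicz number ceases to be a lower bound once denominators are allowed. The method applies to every real field $F$: a sum of squares of linear forms in $m$ variables is a sum of $2m+3p(F)-1$ such squares, where $p(F)$ is the Pythagoras number. The coefficient $2$ is best possible.

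\medskip

\textbf{Keywords.} Biquadratic forms, Hilbert's 17th problem, sos rank, Mordell function, Pythagoras number, real places.

\medskip
\textbf{AMS subject classifications.} 11E25, 12D15, 11E81, 14P10, 05C35.
\end{abstract}

\section{Introduction}

Fix $m,n\ge 2$, and consider an $m\times n$ biquadratic form
\[
P(\vx,\vy)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}x_ix_ky_jy_l
\]
with real coefficients. It is positive semi-definite (PSD) if it takes no negative value, and positive definite if it is positive whenever $\vx\ne0$ and $\vy\ne0$. When $P$ is a sum of squares of bilinear forms, the least number of squares is its sos rank, and $BSR(m,n)$ is the largest sos rank that occurs.

Cui, Qi and Xu \cite{CQX26} attached the simple form $P_G=\sum_{(i,j)\in E}x_i^2y_j^2$ to a bipartite graph $G$ with edge set $E$. They proved that its sos rank is $|E|$ when $G$ has no $4$-cycle. Hence $BSR(m,n)$ is at least the Zarankiewicz number $z(m,n)$. Later work showed that it can be much larger.
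\begin{itemize}
\item $BSR(4,3)\ge 8>z(4,3)$ \cite{XCQ26}, and $BSR(5,5)=17$ \cite{XQ26}.
\item $BSR(m,3)=2m$ for $m\ge3$, and $BSR(n,n)$ has order $n^2$ \cite{BDZ26}.
\end{itemize}

Bilinear squares do not represent all PSD biquadratic forms \cite{Ch75}. Squares of rational functions do, by Artin's solution of Hilbert's 17th problem \cite{Ar27}. The following quantity therefore counts the squares needed to certify an arbitrary PSD form.

\begin{Def}
The rational sos rank $\rsos(P)$ of a PSD biquadratic form $P$ is the least $N$ such that $P$ is a sum of $N$ squares in the field $\R(\vx,\vy)$. Its maximum over all $m\times n$ PSD biquadratic forms is denoted by $RSR(m,n)$.
\end{Def}

We prove that
\[
2m\le RSR(m,n)\le 2m+6n-3 .
\]
The upper bound holds for all $m$ and $n$, and the lower bound holds for $n\ge6$ and $m\le n^3/20$. Thus $RSR(m,n)\sim 2m$ in this range as $m/n\to\infty$. For positive definite forms we find the exact maximum for infinitely many pairs $(m,n)$. We also determine the rational sos rank of each individual form up to an error $O(n)$, and we prove corresponding results for quadratic forms over any real field.

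Sections 2 and 3 collect classical tools and earlier bounds. Sections 4 and 5 develop the two ingredients of the upper bound. The main theorems are in Section 6.

\section{The Coefficient Matrix of A Biquadratic Form}

Throughout, $F$ is a real field, that is, a field with at least one ordering. We identify a quadratic form over $F$ with its symmetric matrix. We write $\qf{a_1,\dots,a_m}$ for a diagonal form, $\perp$ for the orthogonal sum, and $N\qf1$ for the sum of $N$ squares.

Call a form $\psi$ \emph{positive} if it is positive definite in every ordering of $F$. By Artin's theorem, the entries of a diagonalization of $\psi$ are then sums of squares. So $\psi$ is a sum of squares of linear forms, and we let $\ell(\psi)$ be the least number of squares required.

\begin{Def}
The Mordell function $g_F(m)$ is the supremum of $\ell(\psi)$ over the positive forms $\psi$ of dimension at most $m$. The Pythagoras number of $F$ is $p(F)=g_F(1)$.
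\end{Def}

\noindent\textbf{Classical Facts.}
We use the following theorems; see \cite[Chapters VI, VII and IX--XI]{La05}.
\begin{itemize}
\item[(F1)] (Cassels--Pfister.) For a positive form $\psi$, the following are equivalent: $\ell(\psi)\le N$; the polynomial $\psi(\vx)$ is a sum of $N$ squares in $F(\vx)$; and $N\qf1\cong\psi\perp\varphi$ for some form $\varphi$. Also, if a polynomial is a sum of $N$ squares in $F(t_1,\dots,t_r)$, then each of its values on $F^r$ is a sum of $N$ squares in $F$.
\item[(F2)] (Pfister.) The nonzero values of $\qf{1,a_1}\otimes\dots\otimes\qf{1,a_k}$ form a multiplicative group. In particular, so do the nonzero sums of $2^k$ squares.
\item[(F3)] (Pfister.) The level of a field is the least number of squares with sum $-1$. Over a field of level $s$ and characteristic $0$, the form $s\qf1$ is anisotropic and $2s\qf1$ is hyperbolic. If $s$ is a power of two, then the fraction field of $\R[z_0,\dots,z_s]/(z_0^2+\dots+z_s^2)$ has level $s$.
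\item[(F4)] (Knebusch.) Let $\varphi$ be a nondegenerate form over $F$, and let $L/F$ be a finite extension. The norm of a nonzero value of $\varphi$ over $L$ is a product of nonzero values of $\varphi$ over $F$.
\item[(F5)] (Springer.) Let $v:F^*\to\Z^r$ be a surjective valuation, with $\Z^r$ ordered lexicographically, whose residue field $\kappa$ has characteristic $0$. For each $\pi\in F^*$ there is a homomorphism of Witt groups $\partial_\pi:W(F)\to W(\kappa)$. It sends $\qf{\pi a}$ to $\qf{\bar a}$ if $v(a)=0$, and it sends $\qf a$ to $0$ if $v(a)\not\equiv v(\pi)$ modulo $2$.
\end{itemize}

We also need a consequence of (F2), due to Pfister \cite{Pf65}.

\begin{Lem}\label{lem:product}
In a field of characteristic $0$, the product of a sum of $a$ squares and a sum of $b$ squares is a sum of $a+b-1$ squares.
\end{Lem}

\begin{proof}
We may assume that $a\le b$ and $b\ge2$. Choose $k$ with $2^k<b\le2^{k+1}$. If $a>2^k$, then $2^{k+1}\le a+b-1$, and (F2) applies. Otherwise split the second factor into $2^k$ squares and $b-2^k$ squares. By (F2) and induction on $a+b$, the two resulting products need at most $2^k$ and $a+b-2^k-1$ squares.
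\end{proof}

\noindent\textbf{Reduction to A Quadratic Form.}
Write $P(\vx,\vy)=\vx^\top A(\vy)\vx$ with $A(\vy)$ symmetric. Then $\psi_P=y_n^{-2}A(\vy)$ is a form over
\[
F=\R(y_1/y_n,\dots,y_{n-1}/y_n).
\]
If $P$ is PSD, then the nondegenerate part of $\psi_P$ is positive, by Artin's theorem. Hence
\begin{equation}\label{eq:reduce}
RSR(m,n)\le g_F(m).
\end{equation}
If $\psi_P$ is nondegenerate, then (F1) gives $\rsos(P)=\ell(\psi_P)$. This number is the same over $F$ and over $\R(\vy)=F(y_n)$, since $y_n$ may be specialized.

\section{Existing Upper Bounds for $RSR(m,n)$}

Pfister \cite{Pf67} proved that $p(F)\le2^d$ when $F$ has transcendence degree $d$ over $\R$. Applying this to each entry of a diagonalization of $\psi_P$ gives
\[
RSR(m,n)\le 2^{n-1}m .
\]
Benoist \cite{Be17} and Benoist and Wittenberg \cite{BW24} lowered Pfister's bound for polynomials of small degree, but their bounds are still exponential in the number of variables. For Laurent series, Benoist \cite{Be20} proved that $p(\R((y_1,\dots,y_n)))\le2^{n-1}$.

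The Mordell function of a field was studied by Baeza, Leep, O'Ryan and Prieto \cite{BLOP86}, and by Becher and Leep \cite{BL11}. Diagonalization gives $g_F(m)\le p(F)\,m$. We will replace this product by a sum. We know of no published bound for $RSR(m,n)$ that is polynomial in $m$ and $n$.

\section{The Real Places of A Field}

\subsection{Definition and Basic Concepts}

Let $H$ be the ring of elements $a\in F$ for which there is an integer $C$ with $-C\le a\le C$ in every ordering. This is the real holomorphy ring of $F$; see \cite{Be82}. Each ordering defines a place $F\to\R\cup\{\infty\}$, which sends a bounded element to the real number infinitely close to it.

Let $M$ be the set of restrictions of these places to $H$, with the topology of pointwise convergence. It is a continuous image of the compact space of orderings, so it is a compact Hausdorff space. Each $a\in H$ defines a continuous function $\hat a:M\to\R$. These functions separate points and include the rational constants. By the Stone--Weierstrass theorem, they are dense in $C(M,\R)$.

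We call $u\in F$ a \emph{positive unit} if there are rational numbers $0<c<C$ with $c\le u\le C$ in every ordering. Equivalently, $u\in H$ and $\hat u>0$ on $M$. Likewise, two positive forms $\psi,\psi'$ on $F^m$ are \emph{comparable} if there are rational numbers $0<c<C$ with $c\psi\preceq\psi'\preceq C\psi$ in every ordering.

\begin{Def}
Let $q(F)$ be the least $q$ such that every positive unit is a sum of $q$ squares. Let $D(F)$ be the least $D\ge0$ such that the nowhere vanishing maps are dense in $C(M,\R^{D+1})$. Either number may be infinite.
\end{Def}

The condition defining $D(F)$ is a classical description of the covering dimension of $M$; compare \cite{Va71}. We use only the definition.

\begin{Lem}\label{lem:Dp}
For every real field, $q(F)\le p(F)$ and $D(F)\le p(F)$.
\end{Lem}

\begin{proof}
The first inequality is clear. Suppose that $p=p(F)$ is finite, and let $a\in H^{p+1}$. Write $\|a\|^2=z_1^2+\dots+z_p^2$. There is an orthogonal matrix $U$ over $F$, either a reflection or the identity, with $Ua=(z_1,\dots,z_p,0)^\top$. Its last row $e$ is a unit vector orthogonal to $a$. Hence $e\in H^{p+1}$, and $\|a+\varepsilon e\|^2\ge\varepsilon^2$ in every ordering, for every rational $\varepsilon>0$. So $\hat a+\varepsilon\hat e$ vanishes nowhere. The maps $\hat a$ are dense, and the lemma follows.
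\end{proof}

\subsection{Connection to Sums of Squares of Linear Forms}

The first step is to approximate a positive form, up to constant factors, by a short sum of squares. It uses the familiar general position argument for vector bundles.

\begin{Lem}\label{lem:compare}
Suppose that $D=D(F)$ is finite. Every positive form $\psi$ of dimension $m$ is comparable to a positive form $\psi'$ with $\ell(\psi')\le m+D$.
\end{Lem}

\begin{proof}
We first prove a topological claim. Let $Y\subseteq M$ be closed, and let $\mathcal E,\mathcal E'$ be real vector bundles on $Y$ of ranks $k\ge1$ and $k'\ge k+D$. Then the fiberwise injective maps are dense among the bundle maps $\mathcal E\to\mathcal E'$.

Injectivity over a compact set survives small perturbations. By Tietze's theorem, a small perturbation over a closed subset extends to a small perturbation over $Y$. We may therefore treat the members of a finite closed cover one after another, and assume that both bundles are trivial. For $k=1$, extend the map to $M$ and apply the definition of $D$ to its first $D+1$ coordinates. For $k>1$, first perturb the first column so that it vanishes nowhere. Then apply induction to the projections of the other columns to the orthogonal complement of the first. This proves the claim.

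Now write $\psi=B^\top B$ with $B\in F^{N\times m}$. The matrix $\Pi=B\psi^{-1}B^\top$ is a symmetric idempotent of trace $m$, so its entries lie in $H$. The image of $\hat\Pi$ is a vector bundle of rank $m$ on $M$. By the claim, some continuous $(m+D)\times N$ matrix is injective on each fiber of this bundle. By density we may take it to be $\hat S$, where $S$ has entries in $H$. For a small rational $c>0$, the matrix
\[
\Pi(S^\top S-cI)\Pi+(I-\Pi)
\]
is positive definite at every point of $M$, and hence in every ordering. Put $\psi'=(SB)^\top(SB)$. Since $\Pi B=B$, we get $c\psi\preceq\psi'$. The entries of $S$ are bounded, so $\psi'\preceq C\psi$ for some $C$.
\end{proof}

The second step removes the error in this approximation. The point is that any number of positive units can be handled by a single binary form.

\begin{Lem}\label{lem:binary}
Let $u_1,\dots,u_m$ be positive units. There is a positive unit $\rho$ such that $\qf{1,\rho}$ represents every $u_i$.
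\end{Lem}

\begin{proof}
Choose $c_i\in H$ with $|\hat c_i\sqrt{\hat u_i}-1|<1/(2m)$ on $M$. In the ring
\[
H[X_1,\dots,X_m]/(X_1^2-u_1,\dots,X_m^2-u_m),
\]
put
\begin{equation}\label{eq:rho}
\rho=-\prod_{\epsilon\in\{\pm1\}^m}\Bigl(m-1-\sum_{i=1}^m\epsilon_ic_iX_i\Bigr).
\end{equation}
This element is fixed by all sign changes of the $X_i$, so it lies in $H$. To compute $\hat\rho$, substitute $\sqrt{\hat u_i}$ for $X_i$. The factor with $\epsilon=(1,\dots,1)$ is less than $-1/2$, and every other factor is greater than $1/2$. Hence $\rho$ is a positive unit.

Fix $i$. The product of the factors with $\epsilon_i=1$ is fixed by the sign changes of the other variables. So it equals $A_i+B_iX_i$ with $A_i,B_i\in H$. The product of the remaining factors is $A_i-B_iX_i$. Thus $-\rho=A_i^2-u_iB_i^2$. Since $\rho$ is positive, $B_i\ne0$, and
\[
u_i=(A_i/B_i)^2+\rho\,(1/B_i)^2. \qedhere
\]
\end{proof}

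\begin{Prop}\label{prop:double}
If $\psi$ and $\psi'$ are comparable positive forms, then $\psi$ is isometric to a subform of $\psi'\perp\rho\psi'$ for some positive unit $\rho$.
\end{Prop}

\begin{proof}
Let $\Delta_j$ and $\Delta'_j$ be the leading principal minors of order $j$ of the two forms, with $\Delta_0=\Delta'_0=1$. From $c\psi\preceq\psi'\preceq C\psi$ we get $c^j\le\Delta'_j/\Delta_j\le C^j$ in every ordering. The two forms have diagonalizations with entries $\Delta_j/\Delta_{j-1}$ and $a_j=\Delta'_j/\Delta'_{j-1}$, respectively. Hence
\[
\psi'\cong\qf{a_1,\dots,a_m},\qquad \psi\cong\qf{u_1a_1,\dots,u_ma_m},
\]
where the $u_j$ are positive units. With $\rho$ from Lemma \ref{lem:binary}, each $\qf{u_ja_j}$ is a subform of $\qf{a_j,\rho a_j}$.
\end{proof}

\section{The Positive Units of A Function Field}

To apply Section 4 to biquadratic forms, we need bounds on $D(F)$ and $q(F)$ that are linear in the number of variables. One argument covers the following two cases.
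\begin{itemize}
\item[(I)] $V=\R$, and $F$ is a real field of transcendence degree $d$ over $\R$.
\item[(II)] $V=\R[[y_0,\dots,y_d]]$, and $F=\R((y_0,\dots,y_d))$ is its fraction field.
\end{itemize}
In both cases $V$ is a complete local domain with residue field $\R$. Only case (I) is needed for biquadratic forms.

\subsection{Positive Functions on A Torus}

Let $\mathcal O_r$ be the ring of fractions $G/\prod_{j=1}^r(1+t_j^2)^e$, where $e\ge0$ and $G\in V[t_1,\dots,t_r]$ has degree at most $2e$ in each variable. Reducing the coefficients to $\R$ turns $f\in\mathcal O_r$ into a continuous function $\tilde f$ on the torus $\T^r=(\R\cup\{\infty\})^r$. These functions are the trigonometric polynomials, so they are dense in $C(\T^r,\R)$. We call $f$ \emph{strictly positive} if $\tilde f>0$ on $\T^r$.

The next proof combines the Fej\'er--Riesz factorization in one variable with the norm principle (F4). As in \eqref{eq:rho}, we take the norm of an element that is negative on exactly one sheet.

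\begin{Prop}\label{prop:torus}
For $r\ge1$, every strictly positive $f\in\mathcal O_r$ is a sum of $2r$ squares in the fraction field $L$ of $\mathcal O_r$.
\end{Prop}

\begin{proof}
Put $A=\mathcal O_{r-1}$ and $t=t_r$. Write $f=G(t)/(1+t^2)^e$ with $e\ge1$ and $G\in A[t]$. The coefficient $c$ of $t^{2e}$ in $G$ is strictly positive, since $\tilde c$ is the restriction of $\tilde f$ to $t=\infty$. The polynomial $h(t)=c^{2e-1}G(t/c)\in A[t]$ is monic, and $\tilde h(\theta,\cdot)$ has no real root for any $\theta\in\T^{r-1}$. Moreover,
\begin{equation}\label{eq:fh}
f=c^{1-2e}\,h(ct)/(1+t^2)^e .
\end{equation}

Let $r=1$. Then $c$ is a square in $V$. The polynomial $\tilde h$ is the product of two coprime conjugate factors, one for each half plane. By Hensel's lemma this factorization lifts uniquely to $V[\sqrt{-1}]$, and uniqueness makes the lifted factors conjugate. So $h$ is a sum of two squares, and so is $f$.

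Let $r\ge2$. Introduce unknowns $a_1,\dots,a_e,b_1,\dots,b_e,z$, and put
\[
a(t)=t^e+\sum_{j=1}^ea_jt^{e-j},\qquad b(t)=\sum_{j=1}^eb_jt^{e-j}.
\]
Let $R$ be the $A$-algebra generated by these $2e+1$ unknowns, subject to the $2e+1$ relations expressed by
\begin{equation}\label{eq:relations}
a(t)^2+b(t)^2=h(t),\qquad z^2=c .
\end{equation}

\emph{The algebra $R$ is free of finite rank over $A$.} Give $a_j$ and $b_j$ weight $j$. The $2e$ nonleading coefficients of $a^2+b^2$ are homogeneous. Their only common complex zero is the origin, since $(a+ib)(a-ib)=t^{2e}$ forces $a\pm ib=t^e$. They therefore form a homogeneous system of parameters of the polynomial ring $\R[a_1,\dots,b_e]$. This ring is Cohen--Macaulay, so it is free of finite rank over the subring they generate. We obtain $R$ by a base change to $A$, followed by the adjunction of $z$.

\emph{Some element of $R$ has negative norm.} Put $\mathcal C=C(\T^{r-1},\R)$. For $\theta\in\T^{r-1}$, let $a+ib$ be the monic polynomial whose roots are those of $\tilde h(\theta,\cdot)$ in the upper half plane, with multiplicities. Let $z=\sqrt{\tilde c(\theta)}$. This solution of \eqref{eq:relations} is continuous in $\theta$. It defines a $\mathcal C$-algebra homomorphism $R\otimes_A\mathcal C\to\mathcal C$, whose kernel $J$ is finitely generated.

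At this solution $a$ and $b$ are coprime, because $a+ib$ and $a-ib$ have no common root. So $(\dot a,\dot b)\mapsto a\dot a+b\dot b$ is injective on pairs of polynomials of degree less than $e$. Also $z\ne0$. Thus the Jacobian matrix of \eqref{eq:relations} is invertible over $\mathcal C$. Expanding the relations to first order gives $J=J^2$. Hence $J$ is generated by an idempotent, and
\[
R\otimes_A\mathcal C\cong\mathcal C\times J .
\]
The element $(-1,1)$ of this product has norm $-1$ over $\mathcal C$. Approximate its coordinates in an $A$-basis of $R$ by elements of $A$. The norm is a polynomial in these coordinates. We obtain $\beta\in R$ such that
\[
f_1=-N_{R/A}(\beta)\in A
\]
is strictly positive.

\emph{Descent to $L$.} Let $L_1,\dots,L_k$ be the residue fields of the finite $L$-algebra $R\otimes_AL$, and let $\beta_j\in L_j$ be the images of $\beta$. Then $N_{R/A}(\beta)$ is a product of positive powers of the norms $N_{L_j/L}(\beta_j)$. In particular, each $\beta_j$ is nonzero.

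By \eqref{eq:fh} and \eqref{eq:relations}, $f$ is a sum of two squares in each $L_j$. So the form $\qf{1,1}\otimes\qf{1,-f}$ is isotropic over $L_j$, and it represents $\beta_j$. By (F4) and (F2), it represents $-f_1$ over $L$. That is,
\[
f\sigma'=\sigma+f_1,
\]
where $\sigma$ and $\sigma'$ are sums of two squares in $L$. By induction, $f_1$ is a nonzero sum of $2r-2$ squares. Since $L$ is real, $\sigma'\ne0$. Multiplication by a sum of two squares preserves sums of $2r$ squares. Hence $f=(\sigma+f_1)\sigma'/\sigma'^2$ is a sum of $2r$ squares.
\end{proof}

\subsection{Linear Bounds for $D(F)$ and $q(F)$}

\begin{Prop}\label{prop:linear}
In cases {\rm(I)} and {\rm(II)}, we have $D(F)\le d$ and $q(F)\le4d+4$.
\end{Prop}

\begin{proof}
By a \emph{complex place} we mean a place $\xi:F\to\C\cup\{\infty\}$ that extends the residue map $V\to\R$. The place defined by any ordering is of this kind, since the elements of $V$ with positive residue are squares.

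Let $w\in\mathbb P^N(F)$. Its specializations $\xi(w)\in\mathbb P^N(\C)$ lie in a complex algebraic set $X_w$ of dimension at most $d$. Indeed, let $X_w$ be defined by the reductions of the homogeneous polynomials over $V$ that vanish at $w$. In case (I), the dimension bound follows from the transcendence degree. In case (II), scale the coordinates of $w$ into $V$, and let $I$ be the ideal they generate. Then $X_w$ consists of the complex points of the closed fiber of the blow-up of $I$. That fiber has dimension at most $\dim V-1=d$.

Take $a\in H^{d+1}$ and $w=(1:a)$. Then $\hat a(M)$ lies in a proper algebraic subset of $\R^{d+1}$. Subtracting a suitable, arbitrarily small constant vector makes $\hat a$ nowhere zero. By density, $D(F)\le d$.

Now let $u$ be a positive unit. Write $u-c=\sum_i\alpha_i^2$ and $C-u=\sum_i\beta_i^2$, with rational numbers $0<c<C$. Put $w=(1:\alpha:\beta)$. This point lies on a quadric whose real points form the affine sphere $\|\alpha\|^2+\|\beta\|^2=C-c$. Therefore
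\begin{equation}\label{eq:realpoint}
\xi(w)\in\mathbb P^N(\R)\quad\Longrightarrow\quad \xi(u)\in[c,C].
\end{equation}

Choose $2d+1$ pairs $(\lambda_j,\mu_j)$ of real linear forms with $\mu_j(w)\ne0$, such that at every nonreal point of $X_w$ some $\operatorname{Im}(\lambda_j\overline{\mu_j})$ is nonzero. A general choice works. At a fixed nonreal point, each pair must satisfy one nontrivial real equation for the condition to fail. This gives codimension $2d+1$, whereas $X_w$ has real dimension at most $2d$.

Put $r=2d+2$, $\tau_j=\lambda_j(w)/\mu_j(w)$ for $j<r$, and $\tau_r=u$. Since $F$ is real, substituting $\tau_j$ for $t_j$ defines a $V$-algebra homomorphism $\mathcal O_r\to F$. Let $\mathfrak p$ be its kernel.

Suppose that $\theta\in\T^r$ is a common zero of the functions $\tilde h$ with $h\in\mathfrak p$. Evaluation at $\theta$ then factors through the subring $\mathcal O_r/\mathfrak p$ of $F$. By Chevalley's extension theorem, it extends to a complex place $\xi$, and $\xi(\tau_j)=\theta_j\in\R\cup\{\infty\}$ for all $j$. By the choice of the linear forms, $\xi(w)$ is real. So $\theta_r\in[c,C]$, by \eqref{eq:realpoint}.

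It follows that $f_0=t_r/(1+t_r^2)$ is positive at every such $\theta$. By compactness, finitely many elements $h_i\in\mathfrak p$ have no common zero on $\{\tilde f_0\le0\}$. For large real $\Lambda$, the element $f_0+\Lambda\sum_ih_i^2$ is strictly positive. By Proposition \ref{prop:torus}, it is a sum of $2r$ squares in $F(t_1,\dots,t_r)$. Multiply it by an even power of $\prod_j(1+t_j^2)$ to obtain a polynomial, and substitute $\tau_j$ for $t_j$. By (F1), $u/(1+u^2)$ is a sum of $2r$ squares in $F$. Hence so is $u$.
\end{proof}

\section{The Mordell Function and The Values of $RSR(m,n)$}

We begin with arbitrary real fields.

\begin{Thm}\label{thm:mordell}
For every real field $F$ and every $m\ge1$,
\[
g_F(m)\le 2m+2D(F)+q(F)-1\le 2m+3p(F)-1 .
\]
In cases {\rm(I)} and {\rm(II)} of Section 5, we have $g_F(m)\le2m+6d+3$.
\end{Thm}

\begin{proof}
We may assume that $D=D(F)$ and $q=q(F)$ are finite. Let $\psi$ be a positive form of dimension at most $m$. By Lemma \ref{lem:compare} and Proposition \ref{prop:double},
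\[
\psi(\vx)=\sigma(\vx)+\rho\,\sigma'(\vx),
\]
where $\rho$ is a positive unit, and $\sigma,\sigma'$ are sums of $m+D$ squares of linear forms. By Lemma \ref{lem:product}, $\rho\sigma'$ is a sum of $m+D+q-1$ squares in $F(\vx)$. So (F1) gives $\ell(\psi)\le2m+2D+q-1$. The other bounds follow from Lemma \ref{lem:Dp} and Proposition \ref{prop:linear}.
\end{proof}

Because the coefficient of $m$ is exactly $2$, this bound determines $\ell(\psi)$ for every individual form, up to an error independent of $m$. For a positive form $\psi$ of dimension $m$, let $\delta(\psi)$ be the dimension of the anisotropic part of $\psi\perp m\qf{-1}$.

\begin{Thm}\label{thm:each}
Suppose that $\gamma=2D(F)+q(F)-1$ is finite. Then every positive form $\psi$ of dimension $m$ satisfies
\[
m+\delta(\psi)-\gamma-1\le\ell(\psi)\le m+\delta(\psi)+\gamma .
\]
In particular, let $P$ be an $m\times n$ PSD biquadratic form, and let $\psi$ be the nondegenerate part of $\psi_P$. Then $|\rsos(P)-\dim\psi-\delta(\psi)|\le6n-2$.
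\end{Thm}

\begin{proof}
Put $\delta=\delta(\psi)$. If the difference of two positive forms is isotropic, then they represent a common nonzero value, which can be split off from both. Repeating this, we find that $\psi$ and $m\qf1$ have a common subform $\psi_0$ of dimension $m-\delta/2$. Write $\psi\cong\psi_0\perp\psi_1$. By Theorem \ref{thm:mordell},
\[
\ell(\psi)\le m+\ell(\psi_1)\le m+\delta+\gamma .
\]

For the other inequality, put $r=\ell(\psi)-m$, and write $(m+r)\qf1\cong\psi\perp\varphi$. Then $\varphi$ is positive of dimension $r$, and $\psi\perp m\qf{-1}$ is Witt equivalent to $r\qf1\perp-\varphi$. If $r\le\gamma$, then $\delta\le2r\le r+\gamma$. Otherwise put $j=\lfloor(r-\gamma)/2\rfloor$. By Theorem \ref{thm:mordell}, any $j$-dimensional subform of $\varphi$ is also a subform of $r\qf1$. Hence $\delta\le2r-2j\le r+\gamma+1$.

For biquadratic forms, $\rsos(P)=\ell(\psi)$ by (F1), and $\gamma\le6n-3$ by Proposition \ref{prop:linear}.
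\end{proof}

The lower bounds come from the standard method of residue forms.

\begin{Lem}\label{lem:lower}
Let $v$ be a valuation as in {\rm(F5)}, whose residue field has finite level $s$. Let $a_1,\dots,a_k\in F^*$ be sums of squares whose values under $v$ are nonzero and distinct modulo $2$. Let $\psi$ be a diagonal form of dimension $m$ with entries among the $a_i$, each used at most $s$ times. Then
\[
\ell(\psi)\ge m+s\lceil m/s\rceil\ge2m .
\]
\end{Lem}

\begin{proof}
Suppose that $N\qf1\cong\psi\perp\varphi$, and diagonalize $\varphi$. If $a_i$ is used $m_i$ times, then $\partial_{a_i}\varphi=m_i\qf{-1}$. This form is anisotropic by (F3). So at least $m_i$ entries of $\varphi$ have value congruent to $v(a_i)$ modulo $2$.

Likewise $\partial_1\varphi=N\qf1$. By (F3), the anisotropic part of this form has dimension $\operatorname{dist}(N,2s\Z)$. Counting the entries of $\varphi$, we obtain
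\[
N-\operatorname{dist}(N,2s\Z)\ge2m .
\]
Write $m=sj+b$ with $0<b\le s$. The left side is nondecreasing in $N$. For $0\le i\le s$, it equals $2sj+2i$ at $N=2sj+s+i$. Hence $N\ge2sj+s+b=m+s\lceil m/s\rceil$.
\end{proof}

We will use valuations of the following kind. Let $\pi_1,\dots,\pi_r$ be a regular system of parameters of a regular local ring. Composing the successive $\pi_i$-adic valuations gives a valuation $v$ of the fraction field, with the same residue field as the ring. The values $v(\pi_i)$ are the standard basis of $\Z^r$, and $v(\pi_1)$ exceeds every integer combination of the others.

We can now prove the main theorem.

\begin{Thm}\label{thm:main}
Let $m,n\ge2$.
\begin{itemize}
\item[\rm(a)] $RSR(m,n)\le2m+6n-3$.
\item[\rm(b)] Let $s\le n-2$ be a power of two, and suppose that $m\le s\binom{n-s}2$. Then some positive definite $m\times n$ biquadratic form $P$ satisfies
\[
\rsos(P)\ge m+s\lceil m/s\rceil\ge2m .
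\]
Such an $s$ exists whenever $n\ge6$ and $m\le n^3/20$.
\item[\rm(c)] Suppose that $2^k$ divides $m$, where $2^k\ge4n$. Then every positive definite $m\times n$ biquadratic form is a sum of $2m$ squares of rational functions. If $m$ is also in the range of {\rm(b)}, then the maximum rational sos rank of these forms is exactly $2m$.
\end{itemize}
\end{Thm}

\begin{proof}
(a) Apply \eqref{eq:reduce} and Theorem \ref{thm:mordell} with $d=n-1$.

(b) Rename the variables as $\vy=(z_0,\dots,z_s,w_1,\dots,w_r)$, where $r=n-s-1$, and put $w_0=z_0$. The elements $\|\vy\|^2,w_1,\dots,w_r$ generate a prime ideal of $\R[\vy]$, and they are a regular system of parameters at this prime. Its residue field has level $s$, by (F3). Let $v$ be the resulting valuation of $\R(\vy)$. The $\binom{n-s}2$ quadratic forms
\[
a_{ij}=\|\vy\|^2+w_iw_j,\qquad0\le i<j\le r,
\]
are positive definite. Their values $v(a_{ij})=v(w_i)+v(w_j)$ are nonzero and distinct modulo $2$. Split $\vx$ into blocks $\vx^{(ij)}$ of at most $s$ variables each, some possibly empty, and put
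\[
P(\vx,\vy)=\|\vx\|^2\|\vy\|^2+\sum_{i<j}w_iw_j\|\vx^{(ij)}\|^2=\sum_{i<j}a_{ij}\|\vx^{(ij)}\|^2 .
\]
This form is positive definite. The bound follows from (F1) and Lemma \ref{lem:lower}.

For $n\ge6$, take a power of two $s$ in the interval $[n/5,2n/5]$. On this interval, the minimum of $s(n-s)(n-s-1)/2$ is attained at an endpoint. The endpoint values are $(8n^3-10n^2)/125$ and $(9n^3-15n^2)/125$. Both are at least $n^3/20$.

(c) Let $P$ be positive definite, and put $\nu=\|\vy\|^2/y_n^2$. There are rational numbers $0<c<C$ with
\[
c\|\vx\|^2\|\vy\|^2\le P(\vx,\vy)\le C\|\vx\|^2\|\vy\|^2
\]
at all real points. By Artin's theorem, $\psi_P$ is comparable to $\nu I_m$. So Proposition \ref{prop:double} gives
\[
\psi_P(\vx)=\nu\,\sigma(\vx)+\nu\rho\,\sigma'(\vx),
\]
where $\sigma,\sigma'$ are sums of $m$ squares of linear forms. The element $\nu$ is a sum of $n$ squares. The positive unit $\rho$ is a sum of $4n$ squares, by Proposition \ref{prop:linear}. By (F2), both $\nu$ and $\nu\rho$ are sums of $2^k$ squares. Split $\sigma$ and $\sigma'$ into groups of $2^k$ squares, and apply (F2) to each group. This writes $P$ as a sum of $2m$ squares. The last assertion follows from (b).
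\end{proof}

Theorem \ref{thm:main} determines $RSR(m,n)$ asymptotically when $m/n\to\infty$ and $m\le n^3/20$. It does not give the leading constant when $m$ and $n$ have the same order, or when $m$ is much larger than $n^3$. We have no proof of the following statement.

\medskip

\noindent\textbf{Conjecture.}
Fix $a>1$. If $m/n\to\infty$ and $m\le n^a$, then $RSR(m,n)=(2+o(1))\,m$.

\medskip

\noindent\textbf{Examples and remarks.}
\begin{itemize}
\item Take $n=16$ and $s=4$, so that $s\binom{n-s}2=264$. For $m=64,128,192,256$, the maximum rational sos rank of positive definite $m\times16$ biquadratic forms is exactly $2m$.

\item An error term of order $n$ is necessary in (a), and (c) requires some divisibility condition. Indeed, if $m\equiv1\pmod s$ with $s\ge n/5$, then (b) gives a positive definite form of rational sos rank at least $2m+n/5-1$.

\item The equality between rank and number of edges in \cite{CQX26} survives denominators when $G$ is a forest. In that case the monomials $x_iy_j$ on the edges, together with one variable from each component, are algebraically independent generators of $\R(\vx,\vy)$. So $\rsos(P_G)=|E|$, by (F1). A spanning tree gives $RSR(m,n)\ge m+n-1$. Hence $RSR(m,n)$ has order $m+n$ for all $m$ and $n$.

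\item The equality does not survive for all graphs without $4$-cycles. The incidence graph of a projective plane of order $h$ has $m=n=h^2+h+1$, and its form has sos rank $(h+1)n$. By (a), its rational sos rank is less than $8n$.

\item Simple forms already force the coefficient $2$. Let $s<n$ be a power of two, and put $a_i=z_1^2+\dots+z_s^2+w_i^2$ for $1\le i\le n-s$. These elements are a regular system of parameters at the prime $(a_1,w_2-w_1,\dots,w_{n-s}-w_1)$, whose residue field has level $s$. For $m\le s(n-s)$, split $\vx$ into blocks $\vx^{(i)}$ of at most $s$ variables. By Lemma \ref{lem:lower}, the simple form $\sum_ia_i\|\vx^{(i)}\|^2$ has rational sos rank at least $2m$.

\item For PSD matrices with entries of arbitrary degree, the coefficient $2$ persists over an exponential range. If $F=\R(y_1,\dots,y_d)$, then
\[
2m\le g_F(m)\le2m+6d+3\qquad\text{for all }m<2^d .
\]
For the lower bound, use the valuation from the proof of (b), with $s=1$ and $n=d+1$. Apply Lemma \ref{lem:lower} to the $2^d-1$ nonempty products of $\|\vy\|^2,a_{01},\dots,a_{0,d-1}$, and dehomogenize.

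\item Some upper limit on $m$ is needed for the lower bound $2m$. Elman and Lam \cite{EL73} proved that, in transcendence degree $d$ over $\R$, an anisotropic form of signature zero in every ordering has dimension less than $2^{d+2}$. So Theorem \ref{thm:each} gives $RSR(m,n)\le m+2^{n+1}+6n-3$.

\item For $m=1$, Lemmas \ref{lem:compare} and \ref{lem:product} give $p(F)\le D(F)+q(F)$. Thus $p(F)\le5d+4$ in cases (I) and (II). In particular,
\[
p\bigl(\R((y_1,\dots,y_n))\bigr)\le5n-1,
\]
in place of the bound $2^{n-1}$ of \cite{Be20}.
\end{itemize}

\end{document}
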